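\documentclass[conference, a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lins}{\bar{L}_{\mathrm{ins}}}
\newcommand{\Ldel}{\bar{L}_{\mathrm{del}}}
\newcommand{\PI}{P_{\mathrm{I}}}
\newcommand{\PD}{P_{\mathrm{D}}}

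\begin{document}
\title{On the Average List Size of Arbitrary Codes\\ under Insertions versus Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee, Con, Wachter-Zeh and Yaakobi recently showed that, averaged over all VT codes of a large length, two insertions produce shorter lists than two deletions. We determine how far this advantage of insertions extends to other codes. For every $q$-ary code of length $n\ge 8s^2$, the average list size under $s$ deletions is at least that under $t$ insertions whenever $s\ge\max\{1,4/(q-1)\}\,t$. The constant and the quadratic order of the length condition are both optimal. For codes of any fixed rate in $(0,1)$ and a sufficiently small constant fraction of errors, we prove such comparisons in both directions, up to an exponentially small additive term, and again find the optimal constants. For binary codes, both constants tend to $2$ as the rate tends to $1$. In particular, some VT codes have subcodes of rate arbitrarily close to $1$ whose average list size is exponentially large under a small constant fraction of insertions, and exponentially small under twice as many deletions.
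\end{abstract}

\section{Introduction}

Insertions and deletions model the loss of synchronization in communication and storage systems. For unique decoding, it suffices to study one of them, since Levenshtein~\cite{Lev66} proved that a code corrects $t$ insertions if and only if it corrects $t$ deletions. In \emph{list-decoding}~\cite{Eli57,Woz58}, the decoder reports all codewords consistent with the received word, and the two kinds of errors can lead to very different lists.

Several results point to insertions as the more benign kind. Haeupler, Shahrasbi and Sudan~\cite{HSS18} showed that over large alphabets, the rate limits the tolerable fraction of deletions but not that of insertions. The Johnson-type bound of Hayashi and Yasunaga~\cite{HY20} yields a larger radius for insertions. Con, Doron and Ribeiro~\cite{CDR26} proved that at low noise, the binary list-decoding capacity is larger for insertions as well.

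Banerjee, Con, Wachter-Zeh and Yaakobi~\cite{BCWY26} added an average-case result of this type. Following McEliece~\cite{McE03}, they considered the expected numbers $\Lins(t,\cC)$ and $\Ldel(t,\cC)$ of incorrect codewords in the list, when a random codeword of $\cC$ suffers $t$ insertions or $t$ deletions. They proved that $\Lins(2,\cC)<(n+12)/4$ for each Varshamov--Tenengolts (VT) code of length $n$, and that the mean of $\Ldel(2,\cC)$ over these codes exceeds $n/2-10$. It is natural to ask whether this reflects the errors or the code.

\textbf{Question.} \textit{How large must $s$ be, in terms of $t$, for $\Lins(t,\cC)\le\Ldel(s,\cC)$ to hold for every code $\cC$? What changes if the rate is prescribed, or if the two kinds of errors are exchanged?}

The closest earlier results concern two words and a single radius. Sala \textit{et al.}~\cite{SGSD17} found the largest intersection of two insertion spheres whose centers are at a given distance. Alon \textit{et al.}~\cite{ABGHK24} showed that two words have at most as many longest common subsequences as shortest common supersequences, and Lin~\cite{Lin26} extended this to spheres of any radius. Lin's inequality bounds $\Ldel(t,\cC)$ in terms of $\Lins(t,\cC)$, but it loses the ratio of the sphere sizes, which is exponential in $t$. We show that no factor need be lost in the list size if the number of errors is multiplied by a constant, and we find the best constants.

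For arbitrary $q$-ary codes of length $n\ge8s^2$, it suffices that $s\ge\max\{1,4/(q-1)\}\,t$ (Theorem~\ref{th:all}). No smaller constant works, and no constant works at all once $t$ exceeds a fixed multiple of $\sqrt n$ (Theorem~\ref{th:all-sharp}). Thus, in the range $n\ge 8t^2$, the inequality $\Lins(t,\cC)\le\Ldel(t,\cC)$ holds for all $t$ and all codes exactly when $q\ge5$. For binary single-deletion-correcting codes and $t=2$, the setting of~\cite{BCWY26}, it can fail by a factor tending to $6$.

Our main results concern codes of rate at least $R\in(0,1)$ and up to $\delta n$ errors, for a sufficiently small constant $\delta$. We give explicit constants $A(R)$ and $B(R)$ such that, up to an exponentially small additive term, $t$ insertions are no harder than $(A(R)+\varepsilon)t$ deletions, and $t$ deletions are no harder than $(B(R)+\varepsilon)t$ insertions (Theorem~\ref{th:rate}). Just below either constant, we construct codes for which one average list size is exponentially large and the other is exponentially small (Theorem~\ref{th:rate-sharp}). For $q=2$, both constants tend to $2$ as $R\to1$, and the examples lie inside VT codes. At high rate and low noise, a binary code can therefore favor either kind of error, and the largest possible advantage is asymptotically the same for both.

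\section{Preliminaries}

Let $\Sigma=\{0,\ldots,q-1\}$ with $q\ge2$. The rate of a nonempty code $\cC\subseteq\Sigma^n$ is $\frac1n\log_q|\cC|$. We write $\rho(\bx)$ for the number of runs of a word $\bx$, and $\bu\preceq\bx$ if $\bu$ is a subsequence of $\bx$. For $\bx\in\Sigma^n$, the spheres $\cD_t(\bx)$ and $\cI_t(\bx)$ consist of its subsequences of length $n-t$ and its supersequences of length $n+t$. For every such $\bx$, we have~\cite{Lev01}
\[
|\cI_t(\bx)|=I_t(n)\triangleq\sum_{i=0}^t\binom{n+t}{i}(q-1)^i .
\]
By the usual entropy estimate, for each $\xi>0$ there is a $\delta>0$ such that $I_t(n)\le q^{\xi n}$ whenever $t\le\delta n$. We put $(t)_j\triangleq t(t-1)\cdots(t-j+1)$, which vanishes for $j>t$, and note that
\begin{equation}\label{eq:falling}
(t)_j\le(t/s)^j\,(s)_j\qquad\text{for } 1\le t\le s .
\end{equation}
The VT codes of length $n$ are the $n+1$ classes into which the value of $\sum_i ix_i \bmod (n+1)$ divides $\{0,1\}^n$.

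\begin{definition}\label{def:list}
For $\bx,\bx'\in\Sigma^n$ and $t\le n$, let
\begin{align*}
\PI(t;\bx,\bx')&\triangleq|\cI_t(\bx)\cap\cI_t(\bx')|\,/\,I_t(n),\\
\PD(t;\bx,\bx')&\triangleq|\cD_t(\bx)\cap\cD_t(\bx')|\,/\,|\cD_t(\bx)| .
\end{align*}
The \emph{average list sizes} of a code $\cC\subseteq\Sigma^n$ are
\begin{align*}
\Lins(t,\cC)&\triangleq\frac1{|\cC|}\sum_{\bx\in\cC}\ \sum_{\bx'\in\cC\setminus\{\bx\}}\PI(t;\bx,\bx'),\\
\Ldel(t,\cC)&\triangleq\frac1{|\cC|}\sum_{\bx\in\cC}\ \sum_{\bx'\in\cC\setminus\{\bx\}}\PD(t;\bx,\bx').
\end{align*}
\end{definition}

These are the quantities of~\cite{BCWY26}, with the order of summation exchanged. The transmitted word $\bx$ is uniform in $\cC$, the received word is uniform in the sphere of $\bx$, and $\bx$ itself is not counted in the list.

We will use the following bounds on ratios of sphere sizes. They are proved in Appendices~\ref{app:ins} and~\ref{app:del}.

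\begin{lemma}\label{lem:ins}
Let $0\le j\le t\le n$. Then
\begin{align}
\frac{I_{t-j}(n+j)}{I_t(n)}&\le\frac{(t)_j}{((q-1)n)^j},\label{eq:ins-up}\\
\frac{I_{t-j}(n-j)}{I_t(n)}&\ge(t)_j\Big(\frac{1-4t/n}{(q-1)n}\Big)^{j}\quad\text{if } t\le \frac n4.\label{eq:ins-low}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:del}
Let $\bx\in\Sigma^n$ have $\rho$ runs, let $1\le t\le n$, and let $\bw\in\cD_j(\bx)$ with $j\le t$. The ratio $|\cD_{t-j}(\bw)|/|\cD_t(\bx)|$ is
\begin{enumerate}
\item[(a)] at most $(t)_j/(\rho-3t)^j$ if $\rho>3t$,
\item[(b)] at least $(t)_j/(\rho+4t)^j$ if $\rho\ge7t$,
\item[(c)] at least $(t)_j/(n+4t)^j$ if $n\ge8t^2$.
\end{enumerate}
\end{lemma}

\section{List-decoding with Arbitrary Codes}

In this section, we bound $\Ldel(s,\cC)$ from below by $\Lins(t,\cC)$ without any assumption on $\cC$. We first describe both sphere intersections in Definition~\ref{def:list} by one family of lattice paths. The paths arise from unrolling the first-symbol recursion used in~\cite{Lev01,SGSD17}.

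\begin{definition}
Let $\bx,\bx'\in\Sigma^n$. A \emph{state} $(i,i')$, with $0\le i,i'\le n$, records how many symbols of each word have been read. If $i,i'<n$ and $x_{i+1}=x'_{i'+1}$, the only step from this state is a \emph{match}, to $(i+1,i'+1)$. Otherwise, the steps are the \emph{skips} to $(i+1,i')$, if $i<n$, and to $(i,i'+1)$, if $i'<n$. Each step is labeled by the symbol it reads. The \emph{trace} of a path is the word formed by the labels of its matches. An \emph{alignment of depth $j$} is a path from $(0,0)$ to $(n,n)$ with $j$ skips in each word.
\end{definition}

Let $a_j=a_j(\bx,\bx')$ be the number of alignments of depth $j$, and let $\cW_j=\cW_j(\bx,\bx')\subseteq\Sigma^{n-j}$ be the set of their traces. An alignment is determined by saying, for each skip in turn, in which word it occurs. Hence
\begin{equation}\label{eq:aj}
|\cW_j|\le a_j\le\binom{2j}{j}.
\end{equation}
The bound $\binom{2j}j$ and the upper bound in \eqref{eq:cap-ins} below are essentially those of~\cite[Theorem~3]{ABGHK24} and~\cite[Lemmas~3.1 and~3.2]{Lin26}. We also need a lower bound with the same coefficients $a_j$.

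\begin{lemma}\label{lem:align}
For $\bx,\bx'\in\Sigma^n$ and $t\le n$, the number $J=|\cI_t(\bx)\cap\cI_t(\bx')|$ satisfies
\begin{equation}\label{eq:cap-ins}
\sum_{j\le t}a_jI_{t-j}(n-j)\le J\le\sum_{j\le t}a_jI_{t-j}(n+j).
\end{equation}
Moreover,
\begin{equation}\label{eq:cap-del}
\cD_t(\bx)\cap\cD_t(\bx')=\bigcup_{j\le t}\ \bigcup_{\bw\in\cW_j}\cD_{t-j}(\bw).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The steps leaving a state have distinct labels. Start at $(0,0)$ and scan a word $\by\in\Sigma^{n+t}$, taking the step labeled by the current symbol if there is one, and staying put otherwise. The two coordinates follow the leftmost embeddings of $\bx$ and $\bx'$ in $\by$. So $\by$ is a common supersequence exactly when the scan produces an alignment.

Fix an alignment of depth $j$ with trace $\bw$. Any $\by$ that produces it contains its $n+j$ labels as a subsequence, which gives the upper bound in \eqref{eq:cap-ins}. For the lower bound, take $\by_0\in\cI_{t-j}(\bw)$ and mark the leftmost embedding of $\bw$ in it. For each maximal group of consecutive skips, insert its labels right after the marked symbol of the preceding match, or at the very beginning if there is no such match. The result has length $n+t$. Each unmarked symbol of $\by_0$ differs from the next marked one, if any, and so causes no step. Thus the scan produces the given alignment, and erasing the symbols that cause skips recovers $\by_0$. This gives $I_{t-j}(n-j)$ distinct words for this alignment.

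In \eqref{eq:cap-del}, the inclusion $\supseteq$ is clear. For the converse, we show by backward induction on the state that every common subsequence $\bv$ of the two unread parts is a subsequence of the trace of some path to $(n,n)$. This is trivial if $\bv$ is empty. At a match with label $a$, take the match, and remove the first symbol of $\bv$ if it is $a$. At any other state, one unread part does not begin with the first symbol of $\bv$, and we skip in that word. In both cases, the induction hypothesis applies at the next state.
\end{IEEEproof}

Write $\rho=\rho(\bx)$ and suppress the arguments $\bx,\bx'$. Lemmas~\ref{lem:ins}, \ref{lem:del} and~\ref{lem:align} together yield
\begin{align}
\PI(t)&\le\sum_j a_j\frac{(t)_j}{((q-1)n)^j},\label{eq:PI-up}\\
\PI(t)&\ge\sum_j a_j(t)_j\Big(\frac{1-4t/n}{(q-1)n}\Big)^j&&\text{if } t\le n/4,\label{eq:PI-low}\\
\PD(t)&\le\sum_j|\cW_j|\frac{(t)_j}{(\rho-3t)^j}&&\text{if }\rho>3t.\label{eq:PD-up}
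\end{align}
They also show that for every $j$ with $a_j>0$,
\begin{align}
\PD(t)&\ge(t)_j/(\rho+4t)^j&&\text{if }\rho\ge7t,\label{eq:PD-low}\\
\PD(t)&\ge(t)_j/(n+4t)^j&&\text{if } n\ge8t^2.\label{eq:PD-low2}
\end{align}

\begin{claim}\label{cl:geom}
Let $\bx\ne\bx'$, and let $d\ge1$ be the least $j$ with $a_j>0$. If $1\le t\le s<M$ and $s/M\ge4t/((q-1)n)$, then
\[
\PI(t;\bx,\bx')\le\frac1{2(1-s/M)}\cdot\frac{(s)_d}{M^d}.
\]
\end{claim}

\begin{IEEEproof}
By \eqref{eq:aj}, we have $a_j\le4^j/2$ for $j\ge1$. So \eqref{eq:PI-up} and \eqref{eq:falling} give $\PI(t)\le\frac12\sum_{j\ge d}(s)_j/M^j$. Each term of this sum is at most $s/M$ times the previous one.
\end{IEEEproof}

We can now compare the average list sizes of any code. Let $\kappa_q\triangleq\max\{1,4/(q-1)\}$.

\begin{theorem}\label{th:all}
Let $t\ge1$, $s\ge\kappa_qt$ and $n\ge8s^2$. Then every code $\cC\subseteq\Sigma^n$ satisfies
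\[
\Lins(t,\cC)\le\Ldel(s,\cC).
\]
\end{theorem}

\begin{IEEEproof}
It suffices to prove $\PI(t;\bx,\bx')\le\PD(s;\bx,\bx')$ for $\bx\ne\bx'$. Since $s/n\le1/8$, Claim~\ref{cl:geom} with $M=n$ gives $\PI(t)\le\frac47(s)_d/n^d$. This is zero if $d>s$. If $d\le s$, then \eqref{eq:PD-low2} gives
\[
\PD(s)\ge e^{-4sd/n}\frac{(s)_d}{n^d}\ge e^{-1/2}\frac{(s)_d}{n^d},
\]
and $e^{-1/2}>4/7$.
\end{IEEEproof}

Our examples are built from two pairs of words. That $0^k$ and $1^k$ have $\binom{2k}k$ shortest common supersequences is noted in~\cite{ABGHK24}, and the extremal pair of~\cite{SGSD17} is of the same kind.

\begin{claim}\label{cl:pairs}
Let $\bg$ be a binary word and let $k\ge1$.
\begin{enumerate}
\item[(i)] The pair $(0^k\bg,1^k\bg)$ has $a_j=0$ for $j<k$, $a_k=\binom{2k}k$ and $\cW_k=\{\bg\}$.
\item[(ii)] The pair $(011\bg,110\bg)$ has $a_0=0$ and $a_1=1$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
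A path can be completed without further skips in one of the words exactly when the unread part of that word is a subsequence of the other unread part. The completion is then unique.

(i) A common subsequence $\bw$ has no more ones than $\bg$ and no more zeros than $\bg$, so $a_j=0$ for $j<k$. Suppose that $|\bw|=|\bg|$. Then $\bw$ arises from $0^k\bg$ by deleting $k$ zeros, so for every $i$, its $i$th one occurs no earlier than that of $\bg$. By symmetry, the same holds for zeros. The sum of all positions is the same in both words, so $\bw=\bg$. Finally, every step is a skip until $k$ symbols of one word have been read. There are $2\sum_{i<k}\binom{k-1+i}{i}=\binom{2k}k$ such initial paths. Each leaves $\bg$ unread in that word, and so extends to an alignment of depth $k$.

(ii) The first step is a skip. A skip in the first word extends uniquely to an alignment of depth $1$, as $11\bg\preceq110\bg$. A skip in the second word does not extend to one, since $10\bg\preceq011\bg$ would force $0\bg\preceq1\bg$.
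\end{IEEEproof}

\begin{theorem}\label{th:all-sharp}
Fix $q\ge2$. The following hold with codes of two words.
\begin{enumerate}
\item[(a)] For each fixed $t\ge1$, there are $(t-1)$-deletion-correcting codes $\cC\subseteq\Sigma^n$ with
\[
\lim_{n\to\infty}\frac{\Lins(t,\cC)}{\Ldel(t,\cC)}=\frac{1}{(q-1)^t}\binom{2t}t .
\]
\item[(b)] If $0<\lambda<\kappa_q$, $t$ is large enough, and $n$ is large enough in terms of $t$, then some code has $\Lins(t,\cC)>\Ldel(s,\cC)$ for all $s\le\lambda t$.
\item[(c)] For each $n$, some code has $\Lins(t,\cC)>\Ldel(s,\cC)$ whenever $\sqrt{2qn}\le t\le s\le n/8$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\cC_k=\{0^k\bg,1^k\bg\}$, where $\bg=0101\cdots$ has length $n-k$. Both codewords have $n-O(1)$ runs. For fixed $k,t,s$, Claim~\ref{cl:pairs} and \eqref{eq:PI-up}--\eqref{eq:PD-low} give
\begin{align*}
n^k\,\Lins(t,\cC_k)&\to\binom{2k}k\frac{(t)_k}{(q-1)^k},\\
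n^k\,\Ldel(s,\cC_k)&\to(s)_k .
\end{align*}
Taking $k=t$ proves (a), and also (b) for $\lambda<1$. If $1\le\lambda<4/(q-1)$, choose $k$ with $\binom{2k}k>(\lambda(q-1))^k$. For large $t$, the first limit then exceeds $(\lambda t)^k$, which completes (b).

For (c), let $\cC=\{0^a10^b,0^b10^a\}$ with $a=\lfloor n/4\rfloor$ and $b=n-1-a$. In the stated range, $s\le a$ and $s<b-a$. So each $s$-deletion sphere has $s+2$ elements, and the two spheres share only $0^{n-s}$. Hence $\Ldel(s,\cC)=1/(s+2)<1/t$. On the other hand, $a_1\ge1$ by \eqref{eq:cap-del}, so \eqref{eq:PI-low} gives $\Lins(t,\cC)\ge t/(2(q-1)n)>1/t$.
\end{IEEEproof}

The limit in (a) is $6$ for $(q,t)=(2,2)$, $3/2$ for $(3,2)$, and $252/243$ for $(4,5)$. Since $\kappa_q=1$ for $q\ge5$, five is the smallest alphabet size for which Theorem~\ref{th:all} holds with $s=t$.

\section{List-decoding with Codes of a Given Rate}

The codewords in Theorem~\ref{th:all-sharp}(c) have only three runs. Such words are rare in a code of positive rate, which allows us to treat a linear number of errors and to compare the list sizes in both directions. Let
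\[
H_q(p)=p\log_q(q-1)-p\log_qp-(1-p)\log_q(1-p).
\]
For $0<R<1$, the set $\{p\in[0,1]:H_q(p)\ge R\}$ is an interval $[p_-,p_+]$ with $0<p_-<p_+$. Define
\[
A(R)\triangleq\max\Big\{1,\frac{4p_+}{q-1}\Big\},\qquad B(R)\triangleq\frac{q-1}{p_-}.
\]
As $R\to1$, both endpoints tend to $1-1/q$, so $A(R)\to\max\{1,4/q\}$ and $B(R)\to q$.

\begin{theorem}\label{th:rate}
Fix $q\ge2$, $0<R<1$ and $\varepsilon>0$. There are $\delta,c>0$ such that the following hold for all large $n$, all codes $\cC\subseteq\Sigma^n$ of rate at least $R$, and all $1\le t\le s\le\delta n$.
\begin{enumerate}
\item[(a)] If $s\ge(A(R)+\varepsilon)t$, then $\Lins(t,\cC)\le\Ldel(s,\cC)+2^{-cn}$.
\item[(b)] If $s\ge(B(R)+\varepsilon)t$, then $\Ldel(t,\cC)\le\Lins(s,\cC)+2^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose $0<\eta\le p_-/8$ so small that
\begin{align}
4(p_++5\eta)/(q-1)&\le A(R)+\varepsilon,\label{eq:etaA}\\
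\frac{q-1}{(p_--4\eta)(1-4\eta)}&\le B(R)+\varepsilon.\label{eq:etaB}
\end{align}
As in~\cite{Lev66}, we separate the words by their number of runs. Call $\bx$ \emph{typical} if $p_--\eta\le\rho(\bx)/n\le p_++\eta$. The number of words with $r$ runs is $q\binom{n-1}{r-1}(q-1)^{r-1}\le q^{1+nH_q(r/n)}$. Thus, for some $\xi>0$ and all large $n$, at most $q^{(R-2\xi)n}$ words are atypical. Choose $\delta\le\eta$ such that $I_t(n)\le q^{\xi n}$ for $t\le\delta n$.

A list has at most $\binom{n+t}t$ words under $t$ insertions, and at most $I_t(n-t)$ words under $t$ deletions. Both numbers are at most $I_t(n)$. So atypical transmitted words contribute at most $q^{-\xi n}$ to the left-hand sides of (a) and (b). It remains to compare the summands for a typical $\bx$ and an arbitrary $\bx'\ne\bx$. Note that $\rho=\rho(\bx)\ge7\eta n\ge7s$ and $s\le n/4$.

(a) By \eqref{eq:etaA}, Claim~\ref{cl:geom} applies with $M=\rho+4s$. Since $s/M\le1/2$, it gives $\PI(t)\le(s)_d/(\rho+4s)^d$. This is at most $\PD(s)$ by \eqref{eq:PD-low}.

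(b) By \eqref{eq:etaB}, we have $\frac{t}{s(\rho-3t)}\le\frac{1-4s/n}{(q-1)n}$. Using \eqref{eq:PD-up}, \eqref{eq:aj} and \eqref{eq:falling}, and then \eqref{eq:PI-low}, we obtain
\begin{align*}
\PD(t)&\le\sum_ja_j(s)_j\Big(\frac{t}{s(\rho-3t)}\Big)^j\\
&\le\sum_ja_j(s)_j\Big(\frac{1-4s/n}{(q-1)n}\Big)^j\le\PI(s),
\end{align*}
as required.
\end{IEEEproof}

To show that $A(R)$ and $B(R)$ are optimal, we concatenate many copies of the pairs in Claim~\ref{cl:pairs}. For $k\ge1$, let $\bg=0^{2k}(10^{2k})^{2k+1}$. We use two types of \emph{blocks} $\bu_0,\bu_1$, each with a number $\mu$ and a polynomial $Q_z$.
\begin{itemize}
\item \emph{Type I:} $(\bu_0,\bu_1)=(0^k\bg,1^k\bg)$, $\mu=\binom{2k}k$, and $Q_z(\bx,\bx')=\sum_j|\cW_j(\bx,\bx')|z^j$.
\item \emph{Type II:} $k=1$, $(\bu_0,\bu_1)=(011\bg,110\bg)$, $\mu=1$, and $Q_z(\bx,\bx')=\sum_ja_j(\bx,\bx')z^j$.
\end{itemize}
Let $m$ be the length of a block. For $\bb\in\{0,1\}^N$ and $\bff\in\Sigma^{n-mN}$, put
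\[
\bc(\bb,\bff)\triangleq\bu_{b_1}\bu_{b_2}\cdots\bu_{b_N}\bff\in\Sigma^n .
\]

\begin{lemma}\label{lem:blocks}
For either type and any $\bff$, the following hold.
\begin{enumerate}
\item[(a)] If $\bb$ and $\bb'$ are at Hamming distance $h$, then $a_{kh}(\bc(\bb,\bff),\bc(\bb',\bff))\ge\mu^h$.
\item[(b)] Let $0<z\le1/16$ and $\theta=z^k+(2\sqrt z)^{2k+1}$. For every $\bx\in\Sigma^n$,
\[
\sum_{\bb'\in\{0,1\}^N}Q_z(\bx,\bc(\bb',\bff))\le(1+\theta)^N .
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We begin with an observation. Suppose that at some state, the unread parts of two words begin with $\bu_\beta$ and $\bu_{1-\beta}$, where $\beta\in\{0,1\}$. Consider a path from this state that stops as soon as the second of these blocks has been read, and that has at most $2k$ skips. The numbers of symbols it has read from the two words never differ by more than $2k$. At least one of the $2k+1$ ones in the second copy of $\bg$ is matched. Every one in $\bg$ has $2k$ zeros on each side, so it is matched to the corresponding one in the first copy. All later steps are then matches. Hence the path finishes both blocks in the same step, and it is an alignment of the two blocks. By Claim~\ref{cl:pairs}, its depth is exactly $k$.

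(a) Apply the observation to the two blocks alone. Each of their $\mu$ alignments of depth $k$ finishes both blocks in the same step, so it remains a valid path whatever follows them. We choose one such alignment at each of the $h$ differing blocks, and use matches elsewhere.

(b) Give each match weight $1$ and each skip weight $\sqrt z$, and multiply the weights along paths. An alignment of depth $j$ has weight $z^j$. Consider any family of paths from one state, none of which is a prefix of another. A match is forced and a skip has at most one alternative, so Kraft's inequality gives $\sum2^{-\#\text{skips}}\le1$ over the family. Therefore, for each $e\ge0$,
\begin{equation}\label{eq:kraft}
\text{weight of its paths with $\ge e$ skips}\le(2\sqrt z)^e .
\end{equation}

Cut an alignment of $\bx$ and $\bc(\bb',\bff)$ into $N+1$ segments, where for $i\le N$ the $i$th segment ends as soon as $\bu_{b'_i}$ has been read. Its possibilities depend only on its starting state and on $b'_i$. For Type~I, the \emph{record} of a segment consists of $b'_i$ (if $i\le N$), its final state and its trace. For Type~II, it consists of $b'_i$ (if $i\le N$) and the segment itself. Given the starting state, a record determines the weight of the segment. The sequence of all records determines $\bb'$ together with the trace (Type~I) or the alignment (Type~II). It is thus enough to show that, from any starting state, the distinct records have total weight at most $1+\theta$ for $i\le N$, and at most $1$ for the last segment. The latter is \eqref{eq:kraft} with $e=0$.

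Let $i\le N$. If the unread part of $\bx$ begins with neither block, every segment contains a skip. By \eqref{eq:kraft}, the two values of $b'_i$ then contribute at most $4\sqrt z\le1$ in total. Suppose instead that it begins with $\bu_\beta$. The value $b'_i=\beta$ gives a single segment, of weight $1$. For $b'_i=1-\beta$, the observation and Claim~\ref{cl:pairs} show that all segments with at most $2k$ skips have the same record, of weight $z^k$. The other segments contribute at most $(2\sqrt z)^{2k+1}$ by \eqref{eq:kraft}.
\end{IEEEproof}

\begin{theorem}\label{th:rate-sharp}
Fix $q\ge2$, $0<R<1$ and $0<\varepsilon<1$. For every sufficiently small $\delta>0$, there is a $c>0$ such that the following hold for all large $n$ and $t=\lfloor\delta n\rfloor$.
\begin{enumerate}
\item[(a)] Some $\cC\subseteq\Sigma^n$ of rate at least $R$ has $\Lins(t,\cC)\ge2^{cn}$, and $\Ldel(s,\cC)\le2^{-cn}$ for all $s\le(A(R)-\varepsilon)t$.
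\item[(b)] Some $\cC\subseteq\Sigma^n$ of rate at least $R$ has $\Ldel(t,\cC)\ge2^{cn}$, and $\Lins(s,\cC)\le2^{-cn}$ for all $s\le(B(R)-\varepsilon)t$.
\end{enumerate}
For $q=2$, each of these codes can be taken inside a VT code.
\end{theorem}

\begin{IEEEproof}
We first treat (b), together with (a) for $A(R)>1$. This covers all cases with $q=2$.

In (a), put $\lambda=A(R)-\varepsilon$ and choose $p\in(p_-,p_+)$ with $\lambda<4p/(q-1)$. Use Type~I, with $k$ so large that
\begin{equation}\label{eq:gap}
\mu/(q-1)^k>(\lambda/p)^k .
\end{equation}
In (b), put $\lambda=B(R)-\varepsilon$, choose $p\in(p_-,p_+)$ with $\lambda<(q-1)/p$, and use Type~II. In both cases $H_q(p)>R$. Below, implied constants depend only on $q,p,k,\lambda$, the number $\delta$ is small, and $n$ is large in terms of $\delta$. Let
\[
N=\lfloor\delta^2n\rfloor,\quad n'=n-mN,\quad r=\lceil(1+\lambda)t\rceil .
\]

\emph{Choice of the suffixes.} Among the $q^{n'H_q(p)-o(n)}$ words of length $n'$ with $\lfloor pn'\rfloor$ runs, choose a maximal set $\cF$ whose $r$-deletion spheres are disjoint. Each sphere meets those of at most $\binom{n'}rI_r(n'-r)\le I_r(n)^2$ words. So $|\cF|\ge(n+1)q^{Rn}$ for small $\delta$.

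For distinct $\bff,\bff'\in\cF$, the words $\bc(\bb,\bff)$ and $\bc(\bb',\bff')$ have no common subsequence of length $n-r$. Indeed, removing its first $mN$ symbols would leave an element of $\cD_r(\bff)\cap\cD_r(\bff')$. By Lemma~\ref{lem:align}, such a pair contributes nothing to either average list size at any radius up to $r$.

\emph{Words with the same suffix.} Let $\bx=\bc(\bb,\bff)$ and $\bx'=\bc(\bb',\bff)$, where $\bff\in\cF$ and $\bb,\bb'$ are at Hamming distance $h$. We have $\rho(\bx)=(p+O(\delta^2))n$. Since $h\le N$, we also have $(t)_{kh}\ge((1-O(\delta))\delta n)^{kh}$. In (a), Lemma~\ref{lem:blocks}(a), \eqref{eq:PI-low} and \eqref{eq:PD-up} show that for all $s\le\lambda t$,
\begin{gather*}
\PI(t)\ge\Theta^h\quad\text{and}\quad\PD(s)\le Q_z(\bx,\bx'),\quad\text{where}\\
\Theta=(1-O(\delta))\frac{\mu\delta^k}{(q-1)^k},\qquad z=(1+O(\delta))\frac{\lambda\delta}p .
\end{gather*}
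In (b), Lemma~\ref{lem:blocks}(a), \eqref{eq:PD-low} and \eqref{eq:PI-up} likewise give
\begin{gather*}
\PD(t)\ge\Theta^h\quad\text{and}\quad\PI(s)\le Q_z(\bx,\bx'),\quad\text{where}\\
\Theta=(1-O(\delta))\frac\delta p,\qquad z=\frac{\lambda\delta}{q-1}.
\end{gather*}
The numbers $\Theta$ and $z$ can be taken independent of $n$. The number $\theta$ of Lemma~\ref{lem:blocks} is $(1+O(\sqrt\delta))z^k$. By \eqref{eq:gap} in (a), and by the choice of $p$ in (b), we have $\theta<\Theta<1$ for small $\delta$.

\emph{Choice of the prefixes.} Put
\[
\gamma=\sqrt{\frac{1+\Theta}{1+\theta}}>1,\qquad K=\Big\lceil\Big(\frac{2\gamma}{1+\Theta}\Big)^N\Big\rceil\le2^N .
\]
Fix $\bff\in\cF$, and let $S$ be a uniformly random $K$-subset of $\{0,1\}^N$. By Lemma~\ref{lem:blocks}(b), the expectation of
\begin{equation}\label{eq:Qavg}
\frac1{|S|}\sum_{\bb,\bb'\in S,\ \bb\ne\bb'}Q_z(\bc(\bb,\bff),\bc(\bb',\bff))
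\end{equation}
is at most $\frac{K-1}{2^N-1}(1+\theta)^N\le2\gamma^{-N}$. Fix an $S$ that meets this bound, and let $S_{\bff}$ be any subset of it of size at least $K/(n+1)$. With $S_{\bff}$ in place of $S$, the quantity \eqref{eq:Qavg} is at most $2(n+1)\gamma^{-N}$.

For the lower bound, let $d_H$ denote the Hamming distance. The matrix with entries $\Theta^{d_H(\bb,\bb')}$ is the $N$th tensor power of $\left(\begin{smallmatrix}1&\Theta\\ \Theta&1\end{smallmatrix}\right)$. It is positive semidefinite, and the all-ones vector is an eigenvector with eigenvalue $(1+\Theta)^N$. Projecting the indicator vector of $S_{\bff}$ onto this eigenvector gives
\[
\frac1{|S_{\bff}|}\sum_{\bb,\bb'\in S_{\bff}}\Theta^{d_H(\bb,\bb')}\ge\frac{|S_{\bff}|(1+\Theta)^N}{2^N}\ge\frac{\gamma^N}{n+1}.
\]
The terms with $\bb=\bb'$ contribute $1$ to the left-hand side.

Now take any $\cF'\subseteq\cF$ of size at least $|\cF|/(n+1)$, and let
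\[
\cC=\{\bc(\bb,\bff):\bff\in\cF',\ \bb\in S_{\bff}\}.
\]
This code has rate at least $R$. At radii up to $r$, its average list sizes are weighted means of those of the subcodes with a fixed suffix. Hence the list size claimed to be large is at least $\gamma^N/(n+1)-1$, and those claimed to be small are at most $2(n+1)\gamma^{-N}$. As $N=\lfloor\delta^2n\rfloor$, these bounds have the required form.

For $q=2$, we choose each $S_{\bff}$ by the pigeonhole principle so that the words $\bc(\bb,\bff)$, $\bb\in S_{\bff}$, lie in one VT code. We then choose $\cF'$ so that this VT code is the same for all $\bff\in\cF'$.

\emph{The case $A(R)=1$ of (a).} Here a random code suffices. Let $s_0=\lfloor(1-\varepsilon)t\rfloor$ and $K=\lceil q^{n-t}/I_{s_0}(n)\rceil$, so that $K\ge q^{Rn}$ for small $\delta$. For every $\bx$ and $s\le s_0$, we have $\sum_{\bx'\in\Sigma^n}\PD(s;\bx,\bx')=I_s(n-s)\le I_{s_0}(n)$. For a uniformly random $K$-subset $\cC$ of $\Sigma^n$, the expectation of $\Ldel(s,\cC)$ is therefore at most $\frac{K-1}{q^n-1}I_{s_0}(n)\le2q^{-t}$. Summing over $s$, we find a code with $\Ldel(s,\cC)\le2tq^{-t}$ for all $s\le s_0$.

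With $j=t-s_0\ge\varepsilon t$, inequality \eqref{eq:ins-up} gives $I_{s_0}(n)\le I_{s_0}(n+j)\le\delta^{\varepsilon t}I_t(n)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Lins(t,\cC)+1&=\frac1{KI_t(n)}\sum_{\by\in\Sigma^{n+t}}|\cD_t(\by)\cap\cC|^2\\
&\ge\frac{KI_t(n)}{q^{n+t}}\ge q^{-2t}\delta^{-\varepsilon t}.
\end{align*}
This is at least $q^t$ when $\delta\le q^{-3/\varepsilon}$.
\end{IEEEproof}

\begin{remark}
For $q=2$ and any $0<R<1$, we have $p_-<1/2<p_+$, so $A(R)>2$ and $B(R)>2$. Thus, for small $\delta$ and large $n$, some VT code has a subcode of rate at least $R$ whose average list size is exponentially large under $t=\lfloor\delta n\rfloor$ insertions and exponentially small under $2t$ deletions. The same holds with the two kinds of errors exchanged. By Theorem~\ref{th:rate}, neither statement remains true for all $R<1$ if $2$ is replaced by a larger constant. We do not determine the trade-off for large fractions of errors.
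\end{remark}

\appendix

\subsection{Bounds on Cardinalities of Insertion Spheres}\label{app:ins}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ins}]
Let $v_i=\binom{n+t}i(q-1)^i$ and $V_r=\sum_{i=0}^rv_i$, so that $I_{t-j}(n+j)=V_{t-j}$. For $1\le i\le r\le t$,
\[
\frac{v_{i-1}}{v_i}=\frac{i}{(q-1)(n+t-i+1)}\le\frac r{(q-1)n}.
\]
Hence $V_{r-1}\le rV_r/((q-1)n)$, and \eqref{eq:ins-up} follows by iteration.

For \eqref{eq:ins-low}, we may assume $j\ge1$. The same ratio bound gives $I_t(n)\le v_t/(1-t/n)$. Also, $I_{t-j}(n-j)\ge\binom{n+t-2j}{t-j}(q-1)^{t-j}$. Therefore
\begin{align*}
\frac{I_{t-j}(n-j)}{I_t(n)}&\ge\Big(1-\frac tn\Big)\frac{(t)_j\,(n)_j}{(q-1)^j\,(n+t)_{2j}}\\
&\ge\frac{(t)_j}{((q-1)n)^j}\Big(\frac{n-t}{n+t}\Big)^{2j}.
\end{align*}
Finally, $\big(\frac{n-t}{n+t}\big)^2\ge(1-2t/n)^2\ge1-4t/n\ge0$.
\end{IEEEproof}

\subsection{Bounds on Cardinalities of Deletion Spheres}\label{app:del}

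Write $D_r(\bw)=|\cD_r(\bw)|$. To prove Lemma~\ref{lem:del}, we bound the change in this number when the radius grows by one, and when one symbol is inserted into $\bw$.

\begin{lemma}\label{lem:radius}
For $1\le r\le|\bw|$, it holds that
\[
\rho(\bw)-3r+3\le\frac{rD_r(\bw)}{D_{r-1}(\bw)}\le\rho(\bw)+r-1 .
\]
\end{lemma}

\begin{IEEEproof}
Call a set $T$ of positions \emph{admissible} if each symbol in $T$ differs from the next symbol outside $T$, when there is one. These sets are the complements of leftmost embeddings, so exactly $D_r(\bw)$ of them have size $r$.

Every maximal interval of an admissible $T$ ends at the end of a run of $\bw$. For each run end $e$, let $\ell_e(T)$ be the length of the maximal interval ending at $e$, or $0$ if there is none. These numbers determine $T$ and sum to $|T|$. Removing the first position of the interval ending at $e$ leaves an admissible set $T'$. It lowers $\ell_e$ by one and changes no other length, so the map $(T,e)\mapsto(T',e)$ is injective. Summing over admissible sets with $|T|=r$ and $|T'|=r-1$, we get
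\begin{align*}
rD_r(\bw)=\sum_{T,e}\ell_e(T)&\le\sum_{T',e}(\ell_e(T')+1)\\
&=(r-1+\rho(\bw))D_{r-1}(\bw).
\end{align*}

Conversely, let $T'$ be admissible of size $r-1$. At least $\rho(\bw)-3(r-1)$ run ends $e$ satisfy $e-1,e,e+1\notin T'$. For each of them, $T'\cup\{e\}$ is admissible. Each set of size $r$ arises in this way at most $r$ times.
\end{IEEEproof}

\begin{lemma}\label{lem:insert}
If $\bw\in\cD_1(\bx)$ and $1\le r\le|\bw|$, then
\[
D_r(\bw)\le D_r(\bx)\le D_{r-1}(\bw)+\sum_{i=0}^rD_i(\bw).
\]
\end{lemma}

\begin{IEEEproof}
The first inequality is due to Hirschberg and R\'egnier~\cite{HR00}; see also~\cite[Lemma~II.4]{LL15}. For the second, write $\bx=\bu a\bv$ and $\bw=\bu\bv$. Every word in $\cD_r(\bx)\setminus\cD_{r-1}(\bw)$ has the form $\by_1a\by_2$ with $\by_1\preceq\bu$, $\by_2\preceq\bv$ and $|\by_1|+|\by_2|=|\bw|-r$. We map all such pairs $(\by_1,\by_2)$ injectively into $\bigcup_{i\le r}\cD_i(\bw)$.

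If $\by_2$ is nonempty, let $b$ be its first symbol, and let $e\ge0$ be maximal with $\by_1b^e\preceq\bu$. If $\by_2$ is empty, let $e=0$. The image is $\by_1b^e\by_2\in\cD_{r-e}(\bw)$. Its length determines $e$, and $\by_1b^e$ is its longest prefix that is a subsequence of $\bu$. So the image determines the pair.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:del}]
For (a), repeated use of the first inequality of Lemma~\ref{lem:insert} gives $D_{t-j}(\bw)\le D_{t-j}(\bx)$. By Lemma~\ref{lem:radius}, $D_{r-1}(\bx)/D_r(\bx)\le r/(\rho-3t)$ for $1\le r\le t$. We multiply these bounds over $t-j<r\le t$.

For (b) and (c), pass from $\bx$ to $\bw$ one deletion at a time. Let $\bv$ and $\bu\in\cD_1(\bv)$ be consecutive words of this chain. It suffices to show that for $1\le r\le t$, the ratio $rD_r(\bv)/D_{r-1}(\bu)$ is at most $\rho+4t$ in (b), and at most $n+4t$ in (c). Lemmas~\ref{lem:radius} and~\ref{lem:insert} give
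\begin{equation}\label{eq:step}
\frac{rD_r(\bv)}{D_{r-1}(\bu)}\le\rho(\bu)+2r+r\sum_{i=0}^{r-1}\frac{D_i(\bu)}{D_{r-1}(\bu)} .
\end{equation}

If $\rho(\bu)\ge5t$, Lemma~\ref{lem:radius} yields $D_i(\bu)\ge2D_{i-1}(\bu)$ for $1\le i\le t$. The sum in \eqref{eq:step} is then at most $2$, and the ratio is at most $\rho(\bu)+4r\le\rho+4t\le n+4t$. A deletion destroys at most two runs, so $\rho(\bu)\ge\rho-2t$, and (b) is proved.

It remains to consider (c) with $\rho(\bu)<5t$. Since $|\bu|\ge n-t\ge7t^2$, some run of $\bu$ is longer than $t$. Say it starts at position $e$. For $i<t$, every word of $\cD_i(\bu)$ has the symbol of this run at position $e$. Deleting that position is therefore an injection into $\cD_{i+1}(\bu)$. Hence the sum in \eqref{eq:step} is at most $r$, and the ratio is at most $7t+t^2\le n$.
\end{IEEEproof}

\section*{AI statement}
The results, proofs and text of this manuscript were produced by an AI system.

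\end{document}
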